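# Growth Rates of Monodic Temporal Specifications over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much time, and how many messages, a parameterised system can use when it is specified in monodic first-order temporal logic (without equality or function symbols, over finite constant domains). We determine all possible answers up to constant factors. With $n$ processes, the worst-case cost is bounded, or infinite for all large $n$, or $\Theta(n^\alpha)$ for a rational $\alpha\ge1$, and every such $\alpha$ occurs. With several sorts of process, the possible costs are precisely the finite maxima of fractional edge cover bounds. For monadic specifications we compute $\alpha$ with optimal complexity, and show that exact bounds are undecidable. Finally, one axiom scheme makes monodic reasoning complete for finite domains: outright in the monadic case, and relative to first-order finite validity in general.

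## 1 Introduction

The monodic fragment of first-order temporal logic (FOTL) admits complete proof systems and has useful decidable subfragments [6, 13, 17]. Dixon, Fisher, Konev and Lisitsa [9] combined its monadic part with XOR constraints and used the resulting logic, FOTLX, to verify liveness of protocols with any number of participants.

Two questions remain. First, a liveness proof does not say how long the protocol takes, or how many messages it sends. Second, as observed in [9] for the FloodSet protocol with crashes, correctness may depend on a finiteness assumption that the temporal translation does not express. The remedy suggested there is an additional axiom about delivery. We answer the first question for all monodic specifications, and show that a schematic form of that axiom answers the second.

A small example shows both difficulties. At each moment a process satisfies exactly one *command* among $c_1,c_2,c_3,\mathit{stop}$ and, for each $j\in\{1,2,3\}$, exactly one of $\mathit{new}_j,\mathit{cur}_j,\mathit{old}_j$. The following clauses hold at all times, with free variables universally quantified.

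$$
\begin{array}{lll}
1.&(\exists y\,P(y))\Rightarrow P(x)&\text{for each command }P\\
2.&\mathit{stop}(x)\Rightarrow\bigcirc\mathit{stop}(x)\\
3.&c_j(x)\wedge P(x)\Rightarrow\bigcirc P(x)&\text{for }P\in\{\mathit{new}_l,\mathit{cur}_l,\mathit{old}_l\},\ l<j\\
4.&c_j(x)\wedge\neg\mathit{new}_j(x)\Rightarrow\bigcirc\mathit{old}_j(x)\\
5.&\exists x\,(\mathit{cur}_j(x)\wedge\mathit{cur}_l(x))&\text{for }1\le j<l\le3
\end{array}
$$

Infinitely many processes can obey $c_3$ for ever, so ordinary monodic deduction cannot prove termination. Yet $n$ processes always stop, and the worst case takes $\Theta(n^{3/2})$ steps. The exponent $3/2$ is the fractional edge cover number of the triangle in clause 5.

Our main result, Theorem 1, says that examples of this kind exhaust the growth rates of the whole monodic fragment. In particular, no specification has worst-case cost $\Theta(\log n)$, $\Theta(\sqrt n)$ or $\Theta(n\log n)$.

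## 2 Monodic Logic and Cost

### 2.1 First-Order Temporal Logic

We use FOTL as in [9], with time $\mathbb N$, constant domains and rigid constants. There is no equality and there are no function symbols. The primitive temporal operators are $\bigcirc$, $\mathsf U$ and $\mathbf{start}$. A formula is *monodic* if each subformula beginning with a temporal operator has at most one free variable. It is *monadic* if all its predicates have arity at most one.

### 2.2 XOR Restrictions and Normal Form

FOTLX is monadic monodic FOTL with disjoint *XOR sets* of unary predicates. Each element satisfies exactly one member of each XOR set at each moment. A formula is in *normal form* if it has the shape
$$\mathcal I\wedge\Box\,\mathcal U\wedge\Box\forall x\,\mathcal S\wedge\Box\forall x\,\mathcal E.$$
Here $\mathcal I$ and $\mathcal U$ are first-order sentences, $\mathcal S$ consists of step clauses (a conjunction of literals implies $\bigcirc$ of a disjunction of literals), and $\mathcal E$ consists of eventualities $\Diamond L(x)$ with $L$ a literal. In this paper, normal forms contain no constants or propositions.

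A *predicate colour* is a truth assignment to the predicates that respects the XOR sets. With XOR sets of sizes $N_1,\dots,N_s$ and $N_a$ other predicates, the number of predicate colours is $N=N_1\cdots N_s2^{N_a}$.

### 2.3 Cost

**Definition 1 (Cost problem).** A *cost problem* consists of a monodic sentence $\varphi$, a monodic formula $\psi$ with at most one free variable, and unary predicates $Z_1,\dots,Z_k$, called *sorts*. We consider the models of $\varphi$ in which the sorts partition the domain and do not change over time. When $k=1$ the sort is omitted.

If $\psi$ is a sentence, the *cost* of a model is the number of moments at which $\psi$ holds. Otherwise it is the number of pairs $(t,a)$ such that $\psi$ holds of $a$ at time $t$. For $\mathbf n=(n_1,\dots,n_k)$, let $T(\mathbf n)\in\mathbb N\cup\{\infty\}$ be the supremum of the costs of models with at most $n_i$ elements of sort $i$, where $\sup\emptyset=0$.

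For example, $\psi=\Diamond\neg\chi$ measures the time until a sentence $\chi$ holds for good. In the translation of [9], $\psi=A_\sigma(x)$ counts broadcasts of $\sigma$. Sorts can separate faulty processes from correct ones.

**Definition 2 (Cover bound).** A *hypergraph* $H$ consists of a number $d\ge0$ and families $H_1,\dots,H_k$ of subsets of $\{1,\dots,d\}$. Its *edges* are the pairs $(i,S)$ with $S\in H_i$. For real $n_i\ge1$, put
$$B_H(\mathbf n)=\sup\Big\{m_1\cdots m_d\ :\ m_j\ge1\text{ real},\ \prod_{j\in S}m_j\le n_i\text{ for every edge }(i,S)\Big\}.$$

If some vertex is in no edge, then $B_H=\infty$. Otherwise, taking logarithms and applying linear programming duality gives
$$B_H(\mathbf n)=\min_\lambda\prod_{(i,S)}n_i^{\lambda_{i,S}}.\tag{1}$$
Here $\lambda$ ranges over the *fractional edge covers*: non-negative weights on edges that give each vertex total weight at least 1. This is the bound of Atserias, Grohe and Marx for relational joins [1]. Replacing $m_j$ by $\max(1,m_j/K)$ shows that
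$$B_H(K\mathbf n)\le K^dB_H(\mathbf n)\qquad(K\ge1).\tag{2}$$

### 2.4 Complexity

Write $F\approx G$ if, for some $K$, we have $F\le KG$ and $G\le KF$ whenever all $n_i\ge K$. Infinite values are allowed.

**Theorem 1.**

1. *For every cost problem there is a finite non-empty set $\mathcal H$ of hypergraphs with*
$$1+T\approx\max_{H\in\mathcal H}B_H.$$
*The set $\mathcal H$ is computable with an oracle for first-order finite satisfiability. No oracle is needed if the problem is monadic.*
2. *Conversely, every such maximum is $\approx1+T$ for a problem in which $\varphi$ is a FOTLX normal form and $\psi$ is a first-order sentence.*

*For $k=1$, it follows that $1+T\approx n^\alpha$ with $\alpha\in\{0,\infty\}\cup\mathbb Q_{\ge1}$, and that all these values occur.*

**Theorem 2.** *Let $k=1$.*

1. *Suppose $\varphi$ is a FOTLX normal form with $N$ predicate colours, and $\psi$ is an atom or a first-order sentence in its signature. Then $\alpha$ is computable in space polynomial in $N$ and the input length. With one XOR set and no other predicates, deciding whether $\alpha=\infty$ is PSPACE-complete.*
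2. *For arbitrary monadic cost problems, $\alpha$ is computable in exponential space, and deciding whether $\alpha=\infty$ is EXPSPACE-complete.*

Before proving these results in Section 3, we recall how models are described by colours.

### 2.5 Colours

This subsection is the quasimodel construction of [13], in the terminology of [6]. Let $\mathit{cl}$ contain $\mathbf{start}$, the atoms $Z_i(x)$, and all subformulae of $\varphi$ and $\psi$ with at most one free variable, that variable being renamed to a fresh $x$. A *colour* is a subset of $\mathit{cl}$ containing exactly one sort. Write $\gamma\to\gamma'$ if:

- $\gamma$ and $\gamma'$ have the same sort, and $\mathbf{start}\notin\gamma'$;
- for each $\bigcirc\xi$ in $\mathit{cl}$, we have $\bigcirc\xi\in\gamma$ iff $\xi\in\gamma'$;
- for each $\xi\,\mathsf U\,\zeta$ in $\mathit{cl}$, we have $\xi\,\mathsf U\,\zeta\in\gamma$ iff $\zeta\in\gamma$, or both $\xi\in\gamma$ and $\xi\,\mathsf U\,\zeta\in\gamma'$.

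Let $E_1,\dots,E_\nu$ list the set of all colours and the sets $\{\gamma:\xi\,\mathsf U\,\zeta\notin\gamma\text{ or }\zeta\in\gamma\}$. A *trace* is an infinite $\to$-path that visits every $E_j$ infinitely often.

A *colour scheme* $\mathcal C=\langle\Gamma,\rho\rangle$ is a non-empty set $\Gamma$ of colours with a map $\rho$ from constants to $\Gamma$. Let $\hat\gamma(x)$ be the conjunction of the members of $\gamma$ and the negations of the other members of $\mathit{cl}$. Put
$$\chi_{\mathcal C}=\bigwedge_{\gamma\in\Gamma}\exists x\,\hat\gamma(x)\ \wedge\ \forall x\bigvee_{\gamma\in\Gamma}\hat\gamma(x)\ \wedge\ \bigwedge_c\widehat{\rho(c)}(c).$$
The *abstraction* of a formula replaces each outermost temporal subformula by a fresh predicate of its free variable, or by a fresh proposition. Renamings of a subformula receive the same predicate. In $\chi_{\mathcal C}$ we abstract before substituting $c$ for $x$. Call $\mathcal C$ *realisable* if the abstraction of $\chi_{\mathcal C}$ has a finite model.

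A *quasimodel* is a finite family $(\tau_a)_{a\in D}$ of traces, with an index $a_c$ for each constant $c$, such that every $\tau_a(0)$ contains $\varphi$ and $\mathbf{start}$, and every scheme
$$\mathcal C_t=\langle\{\tau_a(t):a\in D\},\ c\mapsto\tau_{a_c}(t)\rangle$$
is realisable. The traces of the elements of a finite model form a quasimodel.

**Lemma 3.** *There is a number $b$, depending only on the problem, such that every quasimodel gives a model with domain $D\times\{1,\dots,b\}$ in which $(a,j)$ has trace $\tau_a$.*

**Proof.** Fix a finite model of the abstraction of each realisable scheme, and let $A_t$ be the one for $\mathcal C_t$. Let $b$ be their largest size plus the number of constants. Interpret the $j$th constant $c$ as $(a_c,j)$.

Choose a map $f_t$ into $A_t$ that preserves constants and sends $\{a\}\times\{1,\dots,b\}$ onto the elements of colour $\tau_a(t)$. Define the predicates at time $t$ by pulling back along $f_t$. Since $f_t$ is onto and equality is absent, it preserves first-order truth.

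By induction, a subformula holds at time $t$ iff its abstraction holds of the images in $A_t$. The temporal cases follow from the definition of a trace. ∎

## 3 Infinite-State Systems

### 3.1 Process Model

Let $T'$ be defined like $T$, using quasimodels. Lemma 3 gives $T(\mathbf n)\le T'(\mathbf n)\le T(b\mathbf n)$. By (2), it suffices to prove Theorem 1(1) for $T'$.

To dispose of constants, tag each colour with a set of constants, preserved by $\to$. Call a set of tagged colours *admissible* if each constant occurs in the tag of exactly one member and the resulting scheme is realisable. Call it *initial* if, in addition, all its colours contain $\varphi$ and $\mathbf{start}$. We may then regard a quasimodel as a finite family of traces whose set of colours is initial at time 0 and always admissible.

For a normal form as in Theorem 2(1), we use predicate colours instead. The step clauses define $\to$, and the eventualities define the $E_j$ (again we include the set of all colours). A set $\Gamma$ is admissible if the structure with one element of each colour in $\Gamma$ satisfies $\mathcal U$, and initial if it also satisfies $\mathcal I$. Here the quasimodels are simply the finite models.

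**Definition 3 (Token system).** A *token system* consists of:

- a finite set $C$ of colours, partitioned into $k$ sorts;
- a set $\Sigma$ of non-empty, sort-preserving relations on $C$, called *moves*;
- a cost $c:\Sigma\to\{0,1\}$, extended additively to words;
- families of *initial* and *final* subsets of $C$.

An *execution* is a non-empty word $R_1\cdots R_m$ with a finite family of paths $\tau_a(0),\dots,\tau_a(m)$, called *processes*. We require $(\tau_a(t-1),\tau_a(t))\in R_t$ for all $a$ and $t$. The sets of colours occupied at times $t-1$ and $t$ must be exactly $\operatorname{dom}R_t$ and $\operatorname{ran}R_t$. The first occupied set must be initial, and the last final.

**Lemma 4.** *For a problem described by $N$ colours, there is a token system with $O(\nu N^2)$ colours such that $T'(\mathbf n)$ is the supremum of the costs of executions with at most $n_i$ processes of sort $i$.*

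**Proof.** We use the state-recording idea of [2]. Suppose first that $\psi$ is a sentence. There are three kinds of move.

- First-phase moves are the subrelations of $\to$ with admissible domain and range. Such a move costs 1 iff $\psi$ holds in its domain.
- A switching move sends each $\gamma$ in an admissible set to $(\gamma,\gamma,0)$.
- Second-phase moves consist of pairs $((\delta,\gamma,j),(\delta,\gamma',j'))$ with $\gamma\to\gamma'$. Here $j'=j+1$ if $j<\nu$ and $\gamma\in E_{j+1}$, and $j'=j$ otherwise. The middle components must form admissible sets at both ends.

The last two kinds cost 0. The initial sets are unchanged. A set is final if all its colours have the form $(\gamma,\gamma,\nu)$.

Repeating the second phase of an execution for ever gives a quasimodel of at least the same cost. Conversely, in a quasimodel some assignment of colours to processes recurs infinitely often. We can switch at an arbitrarily late occurrence, and finish at a later occurrence by which every process has visited $E_1,\dots,E_\nu$ in order. So the suprema agree.

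If $\psi$ has a free variable, give first-phase colours a mark: *blank*, *due* or *paid*. Initially, and after each ordinary first-phase move, a colour is marked due if it satisfies $\psi$ and blank otherwise. These moves now cost 0. Add moves that change only marks, using the pairs (due, due), (due, paid), (paid, blank) and (blank, blank). Such a move costs 1 iff its range contains a paid colour. Each pair $(t,a)$ satisfying $\psi$ is paid at most once, and all such pairs in the first phase can be paid one at a time. ∎

### 3.2 Counting Processes

Fix a token system. Let $M$ be the semigroup consisting of the non-empty relations on $C$ and a zero. The product $gg'$ is the left-to-right composite if $\operatorname{ran}g=\operatorname{dom}g'$, and zero otherwise. Let $h:\Sigma^+\to M$ be evaluation. An element of $M$ is *accepting* if it is non-zero, with initial domain and final range.

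A word $w=R_1\cdots R_m$ with $h(w)\ne0$ defines a layered acyclic graph. Its layers are $\operatorname{dom}R_1,\dots,\operatorname{dom}R_m,\operatorname{ran}R_m$, and its edges are given by the $R_t$. Let $f_i(w)$ be the largest size of an antichain, under reachability, of vertices of sort $i$ outside the last layer.

We compute $f_i$ with a weighted automaton. Its states are the pairs $(\Gamma,U)$ with $U\subseteq\Gamma\subseteq C$. Let $q$ be their number. For $g\in M$, put
$$(\Gamma,U)\xrightarrow{g}(\Gamma',V)\quad\text{iff}\quad g\neq0,\ \operatorname{dom}g=\Gamma,\ \operatorname{ran}g=\Gamma',\ g(U)\subseteq V.$$
Then $p\xrightarrow{gg'}p'$ iff $p\xrightarrow{g}p''\xrightarrow{g'}p'$ for some $p''$. Thus $h(w)$ determines which states are connected by paths labelled $w$.

The transition $(\Gamma,U)\xrightarrow{R}(\Gamma',V)$ on a move $R$ *counts* those $\gamma\in\Gamma\setminus U$ with $R(\gamma)\subseteq V$. Its $i$th weight is the number of counted colours of sort $i$. Whenever $p\xrightarrow{h(w)}p'$, let $\mu_i(w)[p,p']$ be the greatest total $i$th weight of a path from $p$ to $p'$ labelled $w$.

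**Lemma 5.** *Let $h(w)$ be accepting, with domain $\Gamma$ and range $\Gamma'$.*

1. *Every execution on $w$ has at least $f_i(w)$ processes of sort $i$. Some execution has at most $f_i(w)+|C|$ processes of sort $i$, for all $i$ simultaneously.*
2. $f_i(w)=\mu_i(w)[(\Gamma,\emptyset),(\Gamma',\Gamma')]$.

**Proof.** An execution is a cover of the vertices by paths from the first layer to the last. Each path meets an antichain at most once. Conversely, every chain extends to such a path, since consecutive domains and ranges agree. Dilworth's theorem [8] says that a finite poset is covered by as many chains as the size of its largest antichain. Applying it to each sort gives (1).

Along a path of the automaton, all strict descendants of a counted vertex lie in the sets $U$, and so are not counted. Hence the counted vertices form an antichain. Conversely, given an antichain outside the last layer, let each $U$ consist of its strict descendants in that layer, taking $U=\Gamma'$ at the end. This path counts the whole antichain. ∎

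Define
$$G(\mathbf n)=\sup\{c(w): h(w)\text{ accepting and }f_i(w)\le n_i\text{ for all }i\}.$$
By Lemmas 4 and 5, $G(n_1-|C|,\dots,n_k-|C|)\le T'(\mathbf n)\le G(\mathbf n)$. By (2), it remains to estimate $G$.

### 3.3 Nested Loops

A *chain* in $M$ is a sequence of distinct idempotents with $e_ie_j=e_je_i=e_j$ for $i<j$. Jecker [14, Theorem 2] proved that such a sequence of $n\times n$ Boolean matrices has at most $(n^2+n+2)/2$ members. Allowing for zero, chains in $M$ have at most
$$\ell_0=(|C|^2+|C|+4)/2$$
members. This is polynomial in $|C|$, although $q$ is exponential.

A *loop* is a factorisation $w=xy_1\cdots y_rz$ into non-empty words, with $r\ge1$, such that for some idempotent $e$,
$$h(y_1)=\dots=h(y_r)=e,\qquad h(x)e=h(x),\qquad e\,h(z)=h(z).$$
A *tree* on $w$ is defined inductively. If $c(w)\ge1$, a single leaf is a tree of depth 0 and size 1. A loop with a tree on each $y_t$ is a tree. Its size is the sum of their sizes, and its depth is one more than their greatest depth.

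A tree on a factor of $w$ gives a tree on $w$ of the same size and depth: absorb the surrounding letters into $x$ and $z$, or into the leaf.

The next proof adapts the two-stage pigeonhole argument of [14], retaining a constant fraction of the blocks.

**Lemma 6.** *Let $s=|M|$ and $\kappa=32s^4$. Let $M'$ be a subsemigroup whose chains have at most $\ell$ members. If $w$ is a product of $m\ge1$ blocks, each with positive cost and value in $M'$, then $w$ has a tree of depth at most $\ell$ and size at least $m/\kappa^\ell$.*

**Proof.** We use the following observation twice.

$(*)$ A product of $m\ge4s^2$ blocks can be regrouped into non-empty parts as $xy_1\cdots y_pz$, where $p\ge m/(2s^2)$, $h(x)h(y_t)=h(x)$ and $h(y_t)h(z)=h(z)$ for all $t$.

Indeed, label each of the $m-1$ boundaries between blocks by the values of its prefix and suffix. Cutting at a most frequent label gives $p\ge(m-1)/s^2-1\ge m/(2s^2)$.

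We argue by induction on $\ell$. A non-empty finite semigroup has an idempotent, so the case $\ell=0$ is vacuous. If $m<4s^2$, take a leaf. Otherwise apply $(*)$, and let $e\in M'$ be the idempotent power of $h(z)h(x)$. All the $h(y_t)$ lie in the subsemigroup
$$M_e=\{g\in M':ge=eg=e\}.$$
Treat the $y_t$ as blocks and write $y_1\cdots y_p=Y_1\cdots Y_rY'$, repeatedly removing the shortest non-empty prefix of value $e$ until none exists. Possibly $r=0$ or $Y'$ is empty.

Let $Y$ be one of these factors, with $b\ge1$ blocks. We claim that $Y$ has a tree of depth at most $\ell-1$ and size at least $b/(8s^2\kappa^{\ell-1})$. If $b\le8s^2$, take a leaf. Otherwise delete its last block. The remaining word has value different from $e$, and $(*)$ regroups it as $x'y'_1\cdots y'_{p'}z'$ with $p'\ge b/(4s^2)$.

Let $M''\subseteq M_e$ be generated by the $h(y'_t)$. For $g\in M''$ we have $h(x')\,g\,h(z')=h(x')h(z')\ne e$, whereas $h(x')\,e\,h(z')=e$. So $e\notin M''$, and every chain in $M''$ can be extended by $e$. The induction hypothesis for $M''$ proves the claim.

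If $Y'$ has at least $p/2$ blocks, use its tree. Otherwise use $xY_1\cdots Y_r(Y'z)$, which is a loop because $e=h(Y_1)$ is a product of values $h(y_t)$. In either case the size is at least $p/(16s^2\kappa^{\ell-1})\ge m/\kappa^\ell$. ∎

We next estimate weights in a loop $w=xy_1\cdots y_rz$. Fix states with $a\xrightarrow{h(w)}b$. A pair $(p,p')$ is *usable* if
$$a\xrightarrow{h(x)}p\xrightarrow{e}p'\xrightarrow{h(z)}b.$$
A usable pair is *recurrent* if also $p'\xrightarrow{e}p$.

**Lemma 7.** *Let $\beta$ be the maximum of:*

1. *$\mu_i(x)[a,p]$ and $\mu_i(z)[p',b]$, over usable pairs;*
2. *$\mu_i(y_t)[p,p']$, over usable pairs and all $t$;*
3. *$\sum_t\mu_i(y_t)[p,p']$, over recurrent pairs.*

*Then $\beta/2\le\mu_i(w)[a,b]\le4q^2\beta$.*

**Proof.** We have $h(xy_1\cdots y_{t-1})=h(x)$, $h(y_{t+1}\cdots y_rz)=h(z)$ and $h(y_1\cdots y_r)=e$. Hence a path attaining a quantity in (1) or (2) extends to a path from $a$ to $b$ on $w$. Weights are non-negative, so the extension has at least the same weight.

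For a recurrent pair, both $p$ and $p'$ are reachable from $a$ on $x$, and both lead to $b$ on $z$. Alternating between them, we can collect all the odd terms of (3), or all the even terms. This proves the lower bound.

For the upper bound, take a path from $a$ to $b$, and let $p_0,\dots,p_r$ be its states at the boundaries of the $y_t$. Each $(p_{t-1},p_t)$ is usable. If this pair is not recurrent, then $p_{t-1}$ does not occur among $p_t,\dots,p_r$. So there are at most $q$ such steps. Each recurrent pair contributes at most $\beta$ in total. The weight is therefore at most $(2+q+q^2)\beta$. ∎

A *pattern* $\pi$ of depth $d$ is a list of non-empty words $x_1,z_1,\dots,x_d,z_d,v$ with $c(v)\ge1$ and the following property. Put $e_d=h(v)$ and $e_{j-1}=h(x_j)h(z_j)$. Then, for $1\le j\le d$, the element $e_j$ is idempotent, $h(x_j)e_j=h(x_j)$ and $e_jh(z_j)=h(z_j)$.

For positive integers $\mathbf m=(m_1,\dots,m_d)$, put
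$$w_d=v,\qquad w_{j-1}=x_j\,w_j^{m_j}\,z_j,\qquad \pi(\mathbf m)=w_0.$$
Each displayed factorisation is a loop, $h(w_j)=e_j$, and $c(\pi(\mathbf m))\ge m_1\cdots m_d$. The pattern is *accepting* if $e_0$ is.

Call two words *similar* if they have the same value under $h$, the same entries are positive in each $\mu_i$, and both or neither have positive cost. This is a computable congruence of finite index, so we can compute a representative of each class. Write $u^*$ for the representative of $u$. If $W\ge1$ bounds all entries for the representatives, then $\mu_i(u^*)\le W\mu_i(u)$ entrywise. Put $K_0=8q^2\max(W,2kq^2)$.

**Lemma 8.** *If $w$ has a tree of depth at most $d$ and size $L$, then there are a pattern $\pi$ of depth at most $d$, made of representatives, and exponents $\mathbf m$ such that*
$$h(\pi(\mathbf m))=h(w),\qquad\prod_jm_j\ge L,\qquad\mu_i(\pi(\mathbf m))\le K_0^{d+1}\mu_i(w)\ \text{ for all }i.$$

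**Proof.** We use induction on the tree. For a leaf take $v=w^*$. Otherwise let $w=xy_1\cdots y_rz$, with idempotent $e$ and subtree sizes $L_t$. For $p\xrightarrow{e}p'$, define
$$D_i(p,p')=\sum_t\mu_i(y_t)[p,p'],\qquad
\sigma_t=\sum_{i,p,p'\,:\,D_i(p,p')>0}\frac{\mu_i(y_t)[p,p']}{D_i(p,p')}.$$
Since $\sum_t\sigma_t\le kq^2$ and $\sum_tL_t=L$, some $t$ has $\sigma_t\le kq^2L_t/L$. Fix it, and put $m_1=\lceil L/L_t\rceil\le2L/L_t$. For all $i$ and all $p\xrightarrow{e}p'$ we then have
$$m_1\,\mu_i(y_t)[p,p']\le2kq^2D_i(p,p').$$

The loop $w'=x^*y_t^{m_1}z^*$ has the same value, usable pairs and recurrent pairs as $w$. Its quantity $\beta$ in Lemma 7 is at most $\max(W,2kq^2)$ times that of $w$. Hence $\mu_i(w')\le K_0\mu_i(w)$.

Finally, replace every copy of $y_t$ by the word given by the induction hypothesis. This multiplies each entry by at most $K_0^d$. The product of the exponents is at least $m_1L_t\ge L$. ∎

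An accepting pattern determines a hypergraph $H(\pi)$ on $\{1,\dots,d\}$. Let $a_0=(\operatorname{dom}e_0,\emptyset)$ and $b_0=(\operatorname{ran}e_0,\operatorname{ran}e_0)$. A *thread* of length $j\le d$ is a sequence $(a_0,b_0),\dots,(a_j,b_j)$ with
$$a_{t-1}\xrightarrow{h(x_t)}a_t\xrightarrow{e_t}b_t\xrightarrow{h(z_t)}b_{t-1}\qquad(1\le t\le j).$$
For each thread let $S=\{t:1\le t\le j,\ b_t\xrightarrow{e_t}a_t\}$. The family $H_i$ receives:

- the set $S\setminus\{j\}$, if $j\ge1$ and one of $\mu_i(x_j)[a_{j-1},a_j]$ and $\mu_i(z_j)[b_j,b_{j-1}]$ is positive;
- the set $S$, if $j=d$ and $\mu_i(v)[a_d,b_d]$ is positive.

**Lemma 9.** *Up to a factor depending only on $\pi$, the number $f_i(\pi(\mathbf m))$ equals $\max_{S\in H_i}\prod_{t\in S}m_t$. The empty maximum is 0.*

**Proof.** By Lemma 5(2), the number is $\mu_i(w_0)[a_0,b_0]$. By Lemma 7, an entry $\mu_i(w_{j-1})[a,b]$ is, up to a constant factor, the maximum over usable pairs of
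$$\mu_i(x_j)[a,p],\qquad\mu_i(z_j)[p',b],\qquad m_j^{\epsilon}\,\mu_i(w_j)[p,p'],$$
where $\epsilon=1$ for recurrent pairs and $\epsilon=0$ otherwise. Unfold this for $j=1,\dots,d$. The successive usable pairs form the threads. The non-zero terms are exactly the stated products, multiplied by positive entries of the fixed words of $\pi$. ∎

**Proof [of Theorem 1(1)].** Let $\mathcal H$ contain the empty hypergraph and $H(\pi)$ for each accepting pattern of depth at most $\ell_0$ made of representatives. Put $B=\max_{H\in\mathcal H}B_H$.

Let $w$ be a word of positive cost admitted in the definition of $G(\mathbf n)$. Split it into $c(w)$ blocks of cost 1. Lemmas 6, 8 and 9 give one of these patterns and exponents such that
$$c(w)\le\kappa^{\ell_0}\prod_jm_j,\qquad\prod_{j\in S}m_j\le Kn_i\ \text{ for every edge }(i,S),$$
where $K$ is independent of $w$ and $\mathbf n$. By (2), $1+G=O(B)$.

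Conversely, let $\pi$ be any accepting pattern, let $K\ge1$ be its constant from Lemma 9, and suppose all $n_i\ge K$. Take any real vector feasible for $B_{H(\pi)}(\mathbf n/K)$ and round it down to $\mathbf m$. Then $f_i(\pi(\mathbf m))\le n_i$, and rounding loses a factor of at most $2^d$ in the product. By (2),
$$G(\mathbf n)\ge(2K)^{-d}B_{H(\pi)}(\mathbf n).\tag{3}$$
So $1+G\approx B$, and therefore $1+T\approx B$.

All the constructions are effective once the realisable schemes are known. For monadic problems these can be computed, since a satisfiable equality-free monadic sentence with $p$ unary predicates has a model with at most $2^p$ elements. ∎

### 3.4 Temporal Translation

We now translate hypergraphs into FOTLX, generalising the introductory example.

**Proof [of Theorem 1(2)].** Given $H$, use the XOR sets $\{Z_1,\dots,Z_k\}$, $\{c_1,\dots,c_d,\mathit{stop}\}$ and $\{\mathit{new}_j,\mathit{cur}_j,\mathit{old}_j\}$ for $j\le d$. Keep clauses 1–4 of the introduction, and add step clauses preserving sorts. Replace clause 5 by
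$$\exists x\Big(Z_i(x)\wedge\bigwedge_{j\in S}\mathit{cur}_j(x)\Big)\quad\text{for each edge }(i,S).\tag{4}$$
Let $\psi=\exists x\,\neg\mathit{stop}(x)$.

*Lower bound.* Let $K$ be one more than the number of edges. Round down a feasible vector for $B_H(\mathbf n/K)$ to $\mathbf m$. Let a counter run through $\prod_j\{1,\dots,m_j\}$ in lexicographic order. The command is $c_j$ when $j$ is the first digit about to change. At the last value the command is $\mathit{stop}$, and nothing changes afterwards.

For each edge $(i,S)$, take one process of sort $i$ for every $u\in\prod_{j\in S}\{1,\dots,m_j\}$. For $j\in S$, it satisfies $\mathit{new}_j$, $\mathit{cur}_j$ or $\mathit{old}_j$ according as digit $j$ is less than, equal to or greater than $u_j$. For $j\notin S$, it always satisfies $\mathit{new}_j$. Add one process satisfying every $\mathit{new}_j$ throughout, so that the domain is non-empty.

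This is a model with at most $n_i$ processes of sort $i$ and cost $\prod_jm_j-1$. Thus $1+T(\mathbf n)\ge(2K)^{-d}B_H(\mathbf n)$ when all $n_i\ge K$.

*Upper bound.* We may assume $B_H$ is finite. Fix a fractional edge cover $\lambda$ and a model of cost at least $L$, so that $\mathit{stop}$ is false before time $L$. We use the standard Hölder-type induction for join bounds (see [15]).

A *$j$-block* is a maximal subinterval of $\{0,\dots,L\}$ within which no step obeys one of $c_1,\dots,c_j$. The whole interval is the only 0-block, and the $d$-blocks are single moments. For an edge $\varepsilon$ and a block $I$, let $N_\varepsilon(I)\ge1$ be the number of processes that witness (4) for $\varepsilon$ at some moment of $I$. We claim that
$$|I|\le\prod_\varepsilon N_\varepsilon(I)^{\lambda_\varepsilon}.$$

This is clear for $d$-blocks. Let $I$ be a $(j-1)$-block, and let $J$ range over the $j$-blocks within it. Every step within $I$ obeys some $c_l$ with $l\ge j$, and the steps between consecutive $J$ obey $c_j$. By clauses 3 and 4, a process satisfying $\mathit{cur}_j$ in one $J$ satisfies $\mathit{old}_j$ in all later ones.

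Put $\theta_\varepsilon(J)=N_\varepsilon(J)/N_\varepsilon(I)\le1$. We have just shown that $\sum_J\theta_\varepsilon(J)\le1$ whenever $\varepsilon$ contains $j$. With $\Lambda=\sum_{\varepsilon\ni j}\lambda_\varepsilon\ge1$, the weighted inequality of arithmetic and geometric means gives
$$\sum_J\prod_\varepsilon\theta_\varepsilon(J)^{\lambda_\varepsilon}
\le\sum_J\prod_{\varepsilon\ni j}\theta_\varepsilon(J)^{\lambda_\varepsilon/\Lambda}
\le\sum_J\sum_{\varepsilon\ni j}\frac{\lambda_\varepsilon}{\Lambda}\theta_\varepsilon(J)\le1.$$
Summing the claim over the $J$ therefore proves it for $I$. For the 0-block, (1) yields $L+1\le B_H(\mathbf n)$.

*Maxima.* For several hypergraphs, use the largest $d$. Add an XOR set, constant in time and the same for all processes, that selects one hypergraph. The universal part permits only the commands of the selected hypergraph and imposes only its clauses (4).

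*One sort.* When $k=1$, we have $B_H=n^{\alpha_H}$, where
$$\alpha_H=\sup\Big\{\sum_j\eta_j:\ \eta\ge0,\ \sum_{j\in S}\eta_j\le1\text{ for all }S\in H_1\Big\}.\tag{5}$$
This is 0 if $d=0$. Otherwise it is infinite or a rational number at least 1. Taking all $r$-element subsets as edges gives $\alpha_H=d/r$, for any $1\le r\le d$. Taking $d=1$ and no edges gives $\infty$. ∎

### 3.5 Computing the Exponent

Neither the automaton nor the hypergraphs need fit in the available space. We therefore guess a solution of (5) first, and then look for a pattern that admits it.

**Proof [of Theorem 2].** In part (1), $|C|$ is polynomial in $N$ and the input length. Moves, costs, and initial and final sets can be recognised in polynomial space, by evaluating sentences in structures with at most $N$ elements. In part (2), $|C|$ is exponential, and these tests take exponential space by the monadic small model property. So it suffices to give an algorithm that uses these tests and space polynomial in $|C|$. States and elements of $M$ have descriptions of that size.

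By the proof of Theorem 1(1), including (3), $\alpha$ is the largest $\alpha_{H(\pi)}$ over all accepting patterns of depth $d\le\ell_0$, or 0 if there are none. A finite optimum of (5) is attained at a point of $[0,1]^d$ with common denominator at most $d!$, by Cramer's rule. The optimum is infinite iff twice some unit vector is feasible. All these candidate vectors can be enumerated in polynomial space. It remains to decide, given $d$ and $\eta$, whether $\eta$ is feasible for some accepting pattern of depth $d$.

Guess the values $h(x_j)$, $h(z_j)$ and $h(v)$, and check the conditions on them. These values determine the threads and their sets $S$. Call a pair of states *forbidden* for one of the $2d+1$ words if a positive entry at that pair would put into $H_1$ a set of $\eta$-weight greater than 1. This can be tested by enumerating threads, each of which has polynomial size.

Now $\eta$ is feasible iff no word has a positive entry at a pair forbidden for it. We can therefore search for the words separately, requiring also that $v$ contain a move of cost 1.

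Guess a word one move at a time. Maintain the value $g$ of the prefix before the current move, and a guessed value $g'$ of the suffix after it. An adjoined identity represents empty words and acts as equality on states. Check that consecutive suffix values are consistent, starting from the prescribed value and ending with the identity.

The entry $[a,b]$ is positive iff, at some position, the current move has a transition of positive weight from $p$ to $p'$ with $a\xrightarrow{g}p$ and $p'\xrightarrow{g'}b$. Reject if this happens for a forbidden pair. The procedure uses non-deterministic polynomial space, and Savitch's theorem makes it deterministic.

For hardness take $\psi=\mathbf{true}$, so that $\alpha=\infty$ iff $\varphi$ has a finite model. We use the usual encoding of a deterministic machine with $m$ tape cells, whose next configuration is given by a local rule. A process carries a triple $(j,u,u')$, meaning that cell $j$ holds $u$ now and $u'$ next. The initial part gives the input, and the step clauses send $(j,u,u')$ to some $(j,u',u'')$. The universal part says that:

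- every cell is represented, and its representatives agree;
- $u'$ follows the local rule;
- the machine is not accepting.

There is a finite model iff the machine never accepts. For polynomial $m$, the triples form one XOR set. For exponential $m$, write $j$ in binary with unary predicates; equality and succession of indices are then short quantifier-free formulae. Both complexity classes are closed under complement, so the lower bounds follow. ∎

### 3.6 Variations: Exact Bounds

Decidability depends on ignoring constant factors. An exact bound can force processes to move one at a time, which is the role played by equality in [7].

**Theorem 10.** *It is undecidable whether $T(n)<2n$ for all $n\ge1$. This holds even for FOTLX normal forms, with $\psi$ a first-order sentence, that are known to satisfy $T(n)\le2n$.*

**Proof.** Take a deterministic two-counter machine started with empty counters. We may assume that it begins with an increment and halts only with empty counters.

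All processes agree on the current transition of the machine, and successive transitions follow its control graph. An eventuality requires halting, which is permanent. Each process has a status in $\{\mathit{new},\mathit{in}_1,\mathit{in}_2,\mathit{old}\}$, initially $\mathit{new}$, and a flag $\mathit{go}$. Processes without the flag keep their status.

- At an increment of counter $i$, at least one process has the flag. All that do are $\mathit{new}$ and become $\mathit{in}_i$.
- At a decrement of counter $i$, at least one process has the flag. All that do are $\mathit{in}_i$ and become $\mathit{old}$.
- At a successful zero test of counter $i$, no process is $\mathit{in}_i$ and none has the flag.
- After halting, no process has the flag.

Let $\psi=\exists x\,\mathit{go}(x)$. Each process has the flag at most twice, so $T(n)\le2n$. In a model of cost $2n$, no two processes ever have it together. The simulation is then faithful, so the machine halts. Conversely, a halting computation with $n$ increments gives a model with $n$ processes and cost $2n$. ∎

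### 3.7 Verification

We return to the qualitative question. The "finite bounds on delivery" axiom of [9] strengthens eventual delivery to each process to eventual delivery to all. The corresponding scheme, for monodic $\xi$ with only $x$ free, is
$$\forall x\,\Diamond\Box\,\xi(x)\ \Rightarrow\ \Diamond\Box\,\forall x\,\xi(x).\tag{Fin}$$

**Theorem 11.** *A monodic sentence $\theta$ is valid over finite constant domains iff $\bigwedge\Delta\Rightarrow\theta$ is valid over all constant domains, for some finite set $\Delta$ consisting of:*

1. *instances of* (Fin);
2. *sentences $\Box\delta$, where $\delta$ is a monodic substitution instance of a first-order sentence valid in all finite structures.*

*If $\theta$ is monadic, only (1) is needed, and $\Delta$ is computable from $\theta$.*

**Proof.** Sentences of both kinds hold over finite domains, which gives one direction.

For the other, use the colours of Section 2.5 for $\varphi=\neg\theta$, without sorts. A *vertex* is a pair $u=(\mathcal C,\gamma)$, where $\gamma$ is a colour of the scheme $\mathcal C$. Put $\hat u(x)=\chi_{\mathcal C}\wedge\hat\gamma(x)$. Let $\Delta$ contain the instance of (Fin) for
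$$\xi_{u,v}(x)=\neg(\hat u(x)\wedge\bigcirc\hat v(x)),$$
for all vertices $u,v$. Let it also contain $\Box\neg\chi_{\mathcal C}$ for each unrealisable $\mathcal C$. In the monadic case these last sentences are valid, by the finite model property, and can be omitted.

Suppose $\mathfrak M\models\bigwedge\Delta\wedge\neg\theta$. We construct a quasimodel, which by Lemma 3 gives a finite model of $\neg\theta$.

The *letter* of $\mathfrak M$ at time $t$ is $(\mathcal C_t,R_t,\mathcal C_{t+1})$. Here $\mathcal C_t$ is its scheme, which is realisable, and $R_t$ consists of the pairs of colours taken by its elements at times $t$ and $t+1$. Choose $t_1$ so that every letter occurring from $t_1$ onwards occurs infinitely often. These recurring letters define a graph on vertices, with an edge from $(\mathcal C_t,\gamma)$ to $(\mathcal C_{t+1},\gamma')$ for each $t\ge t_1$ and $(\gamma,\gamma')\in R_t$.

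*Every edge lies on a cycle.* If $(u,v)$ does not, each element crosses it at most once after $t_1$. Thus $\forall x\,\Diamond\Box\,\xi_{u,v}$ holds. By (Fin), eventually no element crosses it. This contradicts the recurrence of its letter.

Write $\mathcal C_{t_1}=\mathcal C=\langle\Gamma,\rho\rangle$. A *tour* is a non-empty sequence of recurring letters, with matching schemes, from $\mathcal C$ to $\mathcal C$. The composite relations of tours form a finite semigroup $Q$. Each has domain and range $\Gamma$. Since all edges lie on cycles, the reverse of any pair in a member of $Q$ also belongs to a member of $Q$.

For each $\gamma\in\Gamma$, choose a witness of colour $\gamma$ at time $t_1$. Choose $t_2>t_1$ with $\mathcal C_{t_2}=\mathcal C$, so late that each witness and each named element visits every $E_j$ in $[t_1,t_2)$. Let $w_0$ be this tour.

Multiply the relation of $w_0$ on the right by a member of the minimal ideal of $Q$, and take the idempotent power $e$. Then $e$ is the relation of a tour $w$ beginning with $w_0$. As $e$ is an idempotent in the minimal ideal of a finite semigroup, $eQe$ is a group with identity $e$.

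*The relation $e$ is symmetric.* Let $(\gamma,\gamma')\in e$, and choose $(\delta,\gamma),(\gamma',\delta')\in e$. Then $(\delta,\delta')\in e$, so $(\delta',\delta)\in s$ for some $s\in Q$. Hence $g=ese$ contains $(\gamma',\gamma)$. Since $eg=g$, it also contains $(\gamma,\gamma)$. So every positive power of $g$ contains $(\gamma',\gamma)$, and one of these powers is $e$.

Now follow the letters of $\mathfrak M$ until $t_1$, and then repeat $w$ for ever. We cover the resulting layered graph by finitely many traces.

Any node in the layered graph of $w$ lies on a path through $w$, starting at some $\gamma$. By symmetry, we can return to $\gamma$ along a second copy of $w$. Along a third copy, follow the witness for $\gamma$ through $w_0$ and continue arbitrarily. Return to $\gamma$ along a fourth copy. This closed path visits every $E_j$. Repeat it for ever, and take its four shifts by multiples of $|w|$. Doing so for each node covers all layers from $t_1$ onwards.

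Extend each of these paths back to time 0 along an element of $\mathfrak M$. Cover each earlier node by following an element of $\mathfrak M$ until $t_1$ and then joining one of the periodic paths. For each constant $c$, add the path formed by the colours that the schemes assign to $c$; it visits every $E_j$ in each copy of $w_0$. These traces form the required quasimodel. ∎

The implication in Theorem 11 is itself monodic. Thus any complete constant-domain calculus for monodic FOTL, such as those of [6, 17], proves every finitely valid monadic monodic sentence of its language once instances of (Fin) are allowed as premises. Beyond the monadic case, Trakhtenbrot's theorem shows that some non-effective ingredient such as (2) is unavoidable.

## 4 Concluding Remarks

Up to constant factors, the worst-case costs definable in monodic FOTL are exactly the finite maxima of fractional edge cover bounds. FOTLX already attains all of them. For one sort, the exponent of a normal form is computable in space polynomial in the input and the number of predicate colours, so the saving that XOR sets bring to satisfiability [9] extends to cost analysis.

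### 4.1 Related Work

Decidability of monodic fragments over finite domains is due to Hodkinson, Wolter and Zakharyaschev [13], and their complexity is studied in [12]. Fisher, Konev and Lisitsa [10] use sound finiteness principles to verify fault-tolerant protocols. We know of no published completeness theorem for such principles, or classification of costs in this logic.

The closest quantitative result is that of Colcombet, Daviaud and Zuleger [4]. For a max-plus automaton, they determine the growth of the longest word of value at most $n$, obtaining a computable rational exponent. Rationality for one parameter is therefore to be expected once Lemma 5 is available. Theorem 1 adds the reduction from the logic, several parameters, and an exact description of the functions that occur. Theorem 2 needs a separate argument because our automaton is exponential in the number of colours. The analysis of weights along idempotent factorisations, used in Lemma 7, goes back to Simon [16].

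For vector addition systems with states, Zuleger [18], extending [3], shows that termination time is either polynomial with an integer exponent or at least exponential. The monodic classification differs from this on both counts.

Colcombet, Fijalkow and Ohlmann [5] use flow–cut duality to reduce the sequential flow problem to distance automata. Section 3.2 is a covering analogue of their idea. Gimbert, Mascle and Totzke [11] solve that problem in polynomial space using Jecker's results. Their summaries discard the middle factors of a loop. Lemma 6 keeps a constant fraction of the whole word, which is what a growth rate requires.

### 4.2 Future Work

The instances of (Fin) in Theorem 11 are large, and a practical prover would have to select them during proof search. We have also considered only worst cases. Expected costs under a random scheduler, and costs over expanding domains, are not covered by these results.
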